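\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ALLC}{\mathrm{ALLC}}
\newcommand{\ALLD}{\mathrm{ALLD}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{arg\,max}
\begin{document}

\title{Steering control of adaptive populations by an arbitrarily small committed minority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the iterated Prisoner's Dilemma, a player with a fixed strategy can steer the learning of a payoff-maximizing opponent. In a population, such committed players supply only a share $\delta$ of all encounters, and one would expect them to need a critical mass. We show that this critical mass vanishes as soon as the population can use more than reactive strategies. We consider undiscounted games with implementation errors, and a monomorphic population that adapts by local steps in a convex polytope of memory-$n$ strategies strictly containing the reactive ones. Memory-one strategies are an example. For every $\delta>0$ and every interior target, we construct one fixed finite-state strategy that makes the target attract the adaptive dynamics from every initial state. It works for all learning rates within given bounds, and it is nearly a best response to every strategy the population can use. For reactive strategies alone, the critical mass is positive. The proof rests on a geometric theorem: on a convex polytope of dimension at least three, any analytic vector field that is not a gradient can be given any interior point as a global attractor by adding the gradient of a uniformly small function.
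\end{abstract}

\section{Introduction}

Evolutionary game theory asks which behaviors emerge when individuals keep adjusting their strategies in their own interest. Its standard model of direct reciprocity is the iterated Prisoner's Dilemma (IPD)~\cite{axelrod}. In each round, two players either cooperate or defect. Mutual cooperation pays $R$ to each and mutual defection pays $P$, while a lone defector gets $T$ and leaves $S$ to the cooperator, where $T>R>P>S$.

A player who does not adapt can gain control over one who does. Press and Dyson discovered zero-determinant strategies, which tie the two payoffs together and can lead an adapting opponent to accept extortion~\cite{press}. The scope of this effect is examined in~\cite{zinger,mirani}. Chen and Fu reversed the roles and found unbending strategies, against which an adapting extortioner becomes fair~\cite{outlearning}. They then studied how these strategies steer a learner across the square of reactive strategies, and pointed to populations and multi-agent systems as the next step~\cite{steering}. In zero-sum games, a player with longer memory can likewise reshape a learner's payoff and make it concave~\cite{fujimoto}.

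In these studies the steering player is the learner's only opponent. If committed players make up a share $\delta$ of a population, the choice of their strategy changes anyone's payoff by at most $\delta(T-S)$. The remaining encounters favor whatever they favored before, including unconditional defection, which is a strict equilibrium among memory-$n$ strategies when errors occur. How large must $\delta$ be for steering control to survive? Committed minorities have been studied mostly as examples that others copy~\cite{xie,centola,masuda}. Other approaches to steering use a mediator who makes payments~\cite{payments}, or a controller who knows the initial state and varies its strategy over time~\cite{ftrl}. The minority considered here has none of these means. It is never copied, and it runs the same program in every match.

We answer the question for the adaptive dynamics of a monomorphic population, with undiscounted payoffs and any error rate in $(0,1/2)$. Let the population adapt in a convex polytope of memory-$n$ strategies that contains the reactive square. If the polytope is the square itself, a positive share is needed to leave unconditional defection (Theorem~\ref{thm:plane}). \emph{If it is any larger, every positive share can steer the population from every initial state to any prescribed interior strategy} (Theorem~\ref{thm:main}). The target need not be an equilibrium, and the minority gives up as little payoff as we wish. Its strategy is a finite-state machine that depends on the share, the target, and a bound on the learning rates. We do not bound the size of this machine.

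The reason is that the selection gradient of the IPD has a nonzero curl, proportional to $T-S$. Selection thus does positive net work around certain small loops. A weak minority cannot push the population far, but it can cut narrow, steep grooves into the payoff landscape. If these grooves are helices, the population's own selection drives it along them like a screw. A helix needs three dimensions, which is why the reactive square is exceptional. Theorem~\ref{thm:geometry} makes this precise for arbitrary analytic vector fields.

The closest earlier idea is Leimar's Darwinian demon, who exerts wide control over multidimensional evolution by choosing the mutations~\cite{leimar}. Our minority obtains control with no say over mutations. The geometric tools are adapted from Carath\'eodory's accessibility principle~\cite{caratheodory}, Wilson's plugs~\cite{wilson}, and the corrugations of convex integration~\cite{gromov}. The committed strategy combines review strategies~\cite{radner} with the binomial sampling used in Bernoulli factories~\cite{keane}.

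\section{Adaptive Dynamics against Committed Players}

\paragraph{Payoff structure -- errors and finite memory}
Fix $T>R>P>S$. Each intended move is reversed with probability $\varepsilon\in(0,1/2)$, and both players see the realized moves. All cooperation probabilities therefore lie in $[\varepsilon,1-\varepsilon]$. Let $H$ be the set of outcomes of $n\ge1$ consecutive rounds. The memory-$n$ strategies form the cube $\mathcal M_n=[\varepsilon,1-\varepsilon]^H$, with any fixed convention for the opening moves. Its two constant vertices are $\ALLC$ and $\ALLD$. The reactive square $\mathcal R\subset\mathcal M_n$ consists of the strategies that cooperate with probability $p_1$ after the co-player cooperated and $p_2$ after the co-player defected.

A \emph{finite-state strategy} has finitely many internal states, each with a cooperation probability. It draws an initial state at the start of a match. After each round it draws the next state according to the current state and the outcome. We write $s(p,q)$ for the expected long-run average payoff of $p$ against $q$. If $p\in\mathcal M_n$ and $q$ is finite-state, play is a finite Markov chain whose transition probabilities are polynomials in $p$ with a fixed pattern of zeros. Hence $s(p,q)$ and $s(q,p)$ are real-analytic in $p$ on $(0,1)^H$. Likewise, $s$ is jointly analytic on pairs of memory-$n$ strategies. We also use the one-shot payoff
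\begin{align*}
u(x,y)={}&Rxy+Sx(1-y)\\
&+T(1-x)y+P(1-x)(1-y),
\end{align*}
with partial derivatives $u_1$ and $u_2$.

\paragraph{Steering control by a committed minority}
A \emph{strategy space} is a compact convex polytope $\Theta$ with $\mathcal R\subseteq\Theta\subseteq\mathcal M_n$. Interiors and derivatives refer to its affine hull, which we identify with $\mathbb R^d$. Since $\mathcal R$ is the intersection of $\mathcal M_n$ with a plane, $d\ge3$ unless $\Theta=\mathcal R$. We identify vector fields with $1$-forms. Thus $\dd F$ is the gradient of $F$, and $\alpha(w)$ is the inner product of $\alpha$ with $w$. A subscript, as in $\alpha_p$, specifies the base point. Smooth on $\Theta$ means smooth on a neighborhood of $\Theta$.

A constant share $\delta\in(0,1)$ of an infinite, well-mixed population is committed to a finite-state strategy $q$. All other players use a resident strategy $p\in\Theta$. A rare mutant $p'$ earns
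\begin{equation}
W(p',p)=(1-\delta)s(p',p)+\delta s(p',q).
\end{equation}
The selection gradient is therefore
\begin{equation}
\alpha=(1-\delta)v+\delta\,\dd s(\cdot,q),\qquad
v_p=\dd_{p'}s(p',p)\big|_{p'=p}.
\label{eq:alpha}
\end{equation}

\begin{definition}[Adaptive dynamics]
Let $L\ge1$. An \emph{$L$-trajectory} is a locally absolutely continuous curve $p:[0,\infty)\to\Theta$ such that, for almost every $t$,
\begin{equation}
\dot p=\argmax_{w}\big\{\alpha_p(w)-\tfrac12\langle w,\Sigma(t)^{-1}w\rangle\big\}.
\label{eq:dynamics}
\end{equation}
Here $w$ ranges over the tangent cone of $\Theta$ at $p$, and $\Sigma(t)$ is any symmetric matrix with eigenvalues in $[1/L,L]$.

The \emph{substitution chain} with mutation radius $\mu$ moves as follows. Given the resident $p$, draw $p'$ uniformly from the ball of radius $\mu$ around $p$. It replaces $p$ if $p'\in\Theta$ and $W(p',p)>W(p,p)$.
\end{definition}

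In the interior, \eqref{eq:dynamics} is the usual equation $\dot p=\Sigma\alpha$ of adaptive dynamics~\cite{hofbauer,dieckmann}, where $\Sigma$ contains the learning rates or mutational covariances. On the boundary, the velocity is projected so that $p$ stays in $\Theta$.

The selection gradient for reactive strategies goes back to Nowak and Sigmund~\cite{nowak}. We need it in the following form.

\begin{proposition}[Curl of the selection gradient]
On $\mathcal R$, use as coordinates the responsiveness $r=p_1-p_2$ and the cooperation rate in self-play, $x=p_2/(1-r)$. The restriction of the form $v$ to $\mathcal R$ is
\begin{equation}
v=\Big[u_1(x,x)+(T-S)\frac{r}{1+r}\Big]\dd x.
\label{eq:reactive}
\end{equation}
Consequently, $\dd v\not\equiv0$ on every strategy space.
\label{prop:curl}
\end{proposition}
\begin{proof}
Between reactive players, the moves split into two independent interleaved chains. A mutant $(p_1',p_2')$ thus earns $u(x',y')$, where $x'=p_2'+r'y'$ and $y'=p_2+rx'$. Differentiating in the mutant's strategy at $p'=p$ gives $\dd y'=r\,\dd x'$ and
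\[
(1-r^2)\,\dd x'=\dd p_2+x\,\dd r=(1-r)\,\dd x.
\]
Hence $v=(u_1+ru_2)(1+r)^{-1}\dd x$. Since $u_2(x,x)-u_1(x,x)=T-S$, this is~\eqref{eq:reactive}. Its exterior derivative is $(T-S)(1+r)^{-2}\,\dd r\wedge\dd x\ne0$, and exterior differentiation commutes with restriction to $\mathcal R$.
\end{proof}

We next describe the strategies that the minority will use.

\begin{example}[Review strategies]
Take $q^1,\dots,q^k\in\mathcal M_n$, a map $w$ from $[0,1]^H$ to probability vectors of length $k$, an integer $\ell\ge1$, and $\theta\in(0,1)$. The player remembers the last $n$ rounds and alternates between two phases.
\begin{enumerate}[(i)]
\item \emph{Test.} Cooperate with probability $1/2$ until the co-player has responded at least $\ell$ times to every $h\in H$. Let $\hat p_h$ be the frequency of cooperation in the first $\ell$ responses to $h$. Draw $j$ with probability $w_j(\hat p)$.
\item \emph{Play.} Use $q^j$. After each round, begin a new test with probability $\theta$.
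\end{enumerate}
This is a finite-state strategy.
\label{ex:review}
\end{example}

\begin{proposition}[Payoffs against review strategies]
Let $w_1,\dots,w_k$ be smooth positive functions on $\Theta$ with sum one. There are review strategies $q$ for which $s(\cdot,q)$ and $s(q,\cdot)$ are arbitrarily close in $C^2(\Theta)$ to $\sum_jw_j\,s(\cdot,q^j)$ and $\sum_jw_j\,s(q^j,\cdot)$, respectively.
\label{prop:review}
\end{proposition}
\begin{proof}
Extend $w$ smoothly to $[0,1]^H$ by projecting onto the affine hull of $\Theta$ and blending with constant weights away from $\Theta$. During a test, the co-player's responses can be read from independent sequences of coins, one sequence for each $h$. Whatever the starting history, the counts $\ell\hat p_h$ are therefore independent binomial variables with parameters $(\ell,p_h)$. So $j$ is drawn with probability $B_\ell w_j(p)$, the multivariate Bernstein polynomial of $w_j$. Its derivatives are binomial averages of difference quotients of $w_j$, up to factors tending to one. Hence $B_\ell w_j\to w_j$ in $C^2$.

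Now fix $\ell$. Let $A_j(h,h')$ be the probability that a test started at $h$ ends at $h'$ and selects $j$. Let the vectors $\bar t$ and $\bar u$ give the expected length of a test and the co-player's expected total payoff in it. All these quantities are analytic in $p$. Let $M_j$ be the transition matrix on $H$ when $p$ plays $q^j$. It is primitive, and we put $\Pi_j=\lim_iM_j^i$. A play phase has transition matrix
\begin{align*}
N_j&=\theta\sum_{i\ge0}(1-\theta)^iM_j^{i+1}\\
&=\Pi_j+\theta(M_j-\Pi_j)\big[I-(1-\theta)(M_j-\Pi_j)\big]^{-1}.
\end{align*}
This matrix is positive, and it is smooth in $(p,\theta)$ up to and including $\theta=0$. The stationary row vector $\pi$ of $\sum_jA_jN_j$ is then smooth as well. If $u^\circ(h)$ is the co-player's payoff in the last round of $h$, the expected total payoff in a play phase is $N_ju^\circ/\theta$. Dividing the mean payoff of a cycle by its mean length gives
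\[
s(p,q)=\frac{\theta\pi\bar u+\sum_j\pi A_jN_ju^\circ}{\theta\pi\bar t+1}.
\]
As $\theta\to0$, this converges in $C^2$ to $\sum_jB_\ell w_j(p)\,s(p,q^j)$. The same argument applies to $s(q,p)$. Take $\ell$ large and then $\theta$ small.
\end{proof}

Proposition~\ref{prop:review} limits the height of the landscape that the minority can add, but not its slope. By~\eqref{eq:alpha}, however, the added force is always a gradient. The issue is what the gradient of a uniformly small function can achieve.

\section{Steering Control Over Self-Interested Populations}

We first treat strategy spaces of dimension at least three, where we build a function that increases along every trajectory until the target is reached. We then show that the reactive square has a barrier that a small minority cannot remove.

\section*{the impact of a third dimension on steered adaptive dynamics}

\subsection{Helices}

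The following proposition turns curl into forward motion. It winds the integral curves of a vector field into thin helices inside a region $Q$, without changing where they enter or leave $Q$. We write $\Phi^*\beta$ for the pullback of a form $\beta$ by a map $\Phi$.

\begin{proposition}[Gain along helices]
Let $Q\subset\mathbb R^d$ be open, with a smooth $1$-form $\beta$ and a smooth vector field $X$. Assume that vectors $U,V$ and a linear function $z$ satisfy $z(U)=z(V)=0$, and that
\begin{equation}
\dd\beta(U,V)>0,\qquad \dd z(X)>0\qquad\text{on }Q.
\label{eq:cell}
\end{equation}
Assume also that $\beta(X)>0$ outside a compact set $Q_0\subset Q$. Then there are a compactly supported diffeomorphism $\Phi$ of $Q$ and a compactly supported smooth function $g$, with $\sup|g|$ as small as desired, such that $(\Phi^*\beta-\dd g)(X)>0$ on $Q$.
\label{prop:helix}
\end{proposition}
\begin{proof}
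Choose a compactly supported smooth $\chi:Q\to[0,1]$ that equals one on an open set $Q_1\supset Q_0$. Put
\[
\Phi_\psi(p)=p+a\chi(p)(U\cos\psi+V\sin\psi).
\]
For small $a>0$, every $\Phi_\psi$ restricts to a diffeomorphism of each hyperplane on which $z$ is constant. For any $N$, the map $\Phi(p)=\Phi_{Nz(p)}(p)$ is thus bijective, with an invertible block triangular derivative. It is the identity off $\operatorname{supp}\chi$, so it is a diffeomorphism of $Q$.

Let $G(p,\psi)=\beta_{\Phi_\psi(p)}(\partial_\psi\Phi_\psi(p))$, and let $\bar G(p)$ be its mean over $\psi\in[0,2\pi]$. Then $2\pi\bar G(p)$ is the integral of $\beta$ around a small ellipse in $Q$. By Stokes' theorem and~\eqref{eq:cell}, $\bar G>0$ where $\chi>0$, and $\bar G=0$ elsewhere. The functions
\[
g_\psi(p)=\int_0^\psi\big(G(p,\psi')-\bar G(p)\big)\,\dd\psi'
\]
are periodic in $\psi$, vanish off $\operatorname{supp}\chi$, and have $C^1$ norm $O(a)$. With $g(p)=g_{Nz(p)}(p)$, the chain rule gives
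\[
\Phi^*\beta-\dd g=\big[\Phi_\psi^*\beta-\dd g_\psi\big]_{\psi=Nz}+N\bar G\,\dd z.
\]
The bracket is $\beta+O(a)$, uniformly in $N$, and the last term is nonnegative on $X$. Fix $a$ so small that $g$ is as small as required and the bracket is positive on $X$ throughout the compact set $\operatorname{supp}\chi\setminus Q_1$. On $Q_1$, the function $\bar G\,\dd z(X)$ has a positive lower bound, so a large $N$ gives positivity there too.
\end{proof}

\subsection{Monotonicity across the Strategy Space}

\begin{theorem}[Steering by a uniformly small potential]
Let $\Theta\subset\mathbb R^d$ be any compact convex polytope with an interior point $p^*$, where $d\ge3$. Assume that $\omega$ is a real-analytic $1$-form near $\Theta$ with $\dd\omega\not\equiv0$ on $\Theta$. Put
\[
\gamma=\dist(p^*,\partial\Theta)/(16\diam\Theta).
\]
For all $\eta,\kappa\in(0,1)$, there are smooth functions $F$ and $\Lambda$, a function $m$ bounded between two positive constants, and $c>0$ such that $\alpha=\omega+\dd F$ satisfies
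\begin{enumerate}[(a)]
\item $|F|\le\eta$ on $\Theta$ and $\nabla^2F(p^*)\preceq-\eta^{-1}I$,
\item $\alpha_{p^*}=0$ and $|\alpha_p|\ge c|p-p^*|$ on $\Theta$,
\item $|\alpha-m\,\dd\Lambda|\le\kappa|\alpha|$ on $\Theta$,
\item $\alpha(Y)\ge\gamma|\alpha|$ on $\partial\Theta$, where $Y$ is the unit vector pointing to $p^*$.
\end{enumerate}
\label{thm:geometry}
\end{theorem}
\begin{proof}
We write $C$ for constants that depend only on $d$. Fix $\kappa_0>0$, sufficiently small in terms of $\kappa$, $\gamma$, and $d$. Fix a smooth cutoff $\chi_0:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Let $A=1+\|\omega\|_{C^1(\Theta)}$ and $K=C_0A/\kappa_0$, where $C_0\ge1$ is the constant in~\eqref{eq:E} below, which depends only on $d$. Choose
\[
0<\sigma\le\min\{\eta/(14K),\ \dist(p^*,\partial\Theta)/8\}.
\]

\emph{Step 1: a center with nonzero curl.}
By analyticity, there are points $o$ arbitrarily close to $p^*$ with $\dd\omega_o\ne0$. The map
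\[
\Phi_0(p)=p+\chi_0(2|p-o|/\sigma)(p^*-o)
\]
sends $o$ to $p^*$, is a translation near $o$, and tends to the identity in $C^2$ as $o\to p^*$. Choose $o$ within distance $\sigma$ of $p^*$ such that $\Phi_0$ is a diffeomorphism, $\|D\Phi_0\|\,\|(D\Phi_0)^{-1}\|\le2$, and $\omega^0=\Phi_0^*\omega$ has $C^1$ norm at most $A$.

Take $o$ as the origin. Write $p=\rho e$ with $\rho=|p|$ and $|e|=1$, and let $X=-\partial_\rho$ be the inward unit field. Note that $\omega^0=\omega$ for $\rho\ge\sigma$.

\emph{Step 2: an inward force outside small cells.}
For an integer $i\ge3$, let $\mathcal E_i$ be the compact set of directions $e$ with $(i+1)\sigma e\in\Theta$. Only finitely many of these sets are nonempty. Let $e\in\mathcal E_i$. Along the ray in direction $e$, the form $\dd\omega$ is analytic and is nonzero at the origin. It is therefore nonzero at some point $\rho e$ with $i\sigma<\rho<(i+1)\sigma$, which is interior to $\Theta$. At this point choose $U,V$ with $\dd\omega(U,V)>0$. \emph{Because $d\ge3$}, a small perturbation makes $U,V,e$ linearly independent. There is then a linear function $z$ with $z(U)=z(V)=0$ and $z(e)=-1$.

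Thus~\eqref{eq:cell} holds for $\omega$ on an open cell $Q=I_Q\times O_Q$ in polar coordinates. Here $I_Q\subset(i\sigma,(i+1)\sigma)$ is an interval, $O_Q$ is a neighborhood of $e$, and $\overline Q$ lies in the interior of $\Theta$. Select finitely many cells whose sets $O_Q$ cover $\mathcal E_i$, and call them layer $i$. Shrink their intervals until they are pairwise disjoint. All cells of all layers are now disjoint.

Choose smooth $\varphi_Q\ge0$ with compact support in $O_Q$ such that their sum over layer $i$ is at most one everywhere and equals one on $\mathcal E_i$. Let $\phi_Q(\rho)$ rise smoothly from zero to one, with derivative compactly supported in $I_Q$. Define the staircase
\[
Z(\rho e)=\sigma\sum_Q\varphi_Q(e)\phi_Q(\rho).
\]
Along a ray in $\Theta$, each completed layer adds exactly $\sigma$ and an incomplete layer adds at most $\sigma$. Hence $0\le\rho-Z\le4\sigma$. Moreover, $Z=0$ for $\rho\le3\sigma$, and $\dd Z(X)=0$ outside compact subsets of the cells. Put $\Lambda_0=-\sqrt{\rho^2+\sigma^2}$ and
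\[
f_0(p)=K(\Lambda_0+Z)-\chi_0(\rho/\sigma)\,\omega^0_o(p).
\]
Then $|f_0|\le5K\sigma+2A\sigma\le\eta/2$. The form $\beta_0=\omega^0+\dd f_0$ can be written as $K\,\dd\Lambda_0+K\,\dd Z+E$, where $|E|\le CA\min\{1,\rho/\sigma\}$. Since $|\dd\Lambda_0|=\dd\Lambda_0(X)=\rho/\sqrt{\rho^2+\sigma^2}$, we get
\begin{equation}
|E|\le C_0A|\dd\Lambda_0|=\kappa_0K|\dd\Lambda_0|.
\label{eq:E}
\end{equation}
So $\beta_0(X)>0$ for $\rho>0$, except on compact subsets of the cells. Every function added from now on can be made arbitrarily small, and we keep the sum of their suprema below $\eta/2$.

\emph{Step 3: helices in the cells.}
In each cell, $\dd\beta_0=\dd\omega$, so Proposition~\ref{prop:helix} applies to $\beta_0$. As the cells are disjoint, the results combine into one diffeomorphism $\Phi$ and one function $g$. With $\Psi=\Phi_0\circ\Phi$, the form
\[
\beta_1=\Phi^*\beta_0-\dd g=\Psi^*\omega+\dd(f_0\circ\Phi-g)
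\]
satisfies $\beta_1(X)>0$ on $\Theta\setminus\{o\}$. It equals $\beta_0$ for $\rho\le3\sigma$. The map $\Psi$ is the identity near $\partial\Theta$ and will not change again. Let
\[
D_*=\max_\Theta\|D\Psi\|\,\|(D\Psi)^{-1}\|.
\]

\emph{Step 4: straightening near one ray.}
The sphere of directions has no global chart, so we treat one direction separately. For $\rho>0$, decompose
\begin{equation}
\beta_1=m\,\dd\Lambda_0+b,\qquad m=\beta_1(X)/\dd\Lambda_0(X),
\label{eq:split}
\end{equation}
where the angular part $b$ is orthogonal to $\dd\rho$. By~\eqref{eq:E}, we have $|b|\le\kappa_0K|\dd\Lambda_0|$ and $|m-K|\le\kappa_0K$ for $\rho\le3\sigma$. Set $m(o)=K$.

Fix a direction $e_0$, take normal coordinates $y$ on the sphere at $e_0$, and write $b=\sum_ib_i(\rho,y)\,\dd y_i$. Subtract from $\beta_1$ the differential of
\[
\big(1-\chi_0(\rho/\sigma)\big)\,\chi_0(|y|/a)\sum_ib_i(\rho,0)\,y_i .
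\]
For small $a$, this function is smooth on $\Theta$, and both it and its radial derivative are $O(a)$. Its angular derivative has norm at most $C|b_{\rho e_0}|$. Keep the names $\beta_1$, $m$, and $b$ for the new form and its decomposition~\eqref{eq:split}. For small $a$, we still have $\beta_1(X)>0$, and $|b|\le C\kappa_0\beta_1(X)$ for $\rho\le3\sigma$. In addition, $b$ now vanishes on the ray through $e_0$ for $\rho\ge2\sigma$. By compactness, there is a neighborhood $O$ of $e_0$ such that
\begin{equation}
|b|\le\tau\beta_1(X)\quad\text{if }\rho<3\sigma\text{ or }e\in O,
\label{eq:safe}
\end{equation}
where $\tau=C\kappa_0$ for $\rho<3\sigma$ and $\tau=\kappa_0/D_*$ for $\rho\ge3\sigma$. By the choice of $\kappa_0$, we may assume that $\tau\le1/4$.

\emph{Step 5: grooves along the other rays.}
Let $x_1,\dots,x_{d-1}$ be stereographic coordinates on the sphere without $e_0$, and now write $b=\sum_ib_i\,\dd x_i$. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes if $\rho\le2\sigma$ or $e$ is close to $e_0$, and equals one if $\rho\ge3\sigma$ and $e\notin O$. For $J,\lambda>0$, define
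\begin{align*}
f_2&=\lambda\chi\sum_i\Big[J\cos\frac{x_i}{\lambda}-\frac{b_i}{2}\sin\frac{2x_i}{\lambda}\Big],\\
\Lambda_2&=\Lambda_0+\frac{\lambda\chi J}{m}\sum_i\cos\frac{x_i}{\lambda},
\end{align*}
and $\beta_2=\beta_1+\dd f_2$. Also put
\begin{gather*}
\xi=-\sum_i\sin\frac{x_i}{\lambda}\,\dd x_i,\qquad
\xi'=2\sum_ib_i\sin^2\frac{x_i}{\lambda}\,\dd x_i,\\
\nu=m\,\dd\Lambda_0+\chi J\xi.
\end{gather*}
Using $1-\cos2x=2\sin^2x$, we find
\begin{align*}
\beta_2&=\nu+(1-\chi)b+\chi\xi'+O(\lambda),\\
m\,\dd\Lambda_2&=\nu+O(\lambda).
\end{align*}
The terms $O(\lambda)$ depend on $J$ and vanish off $\operatorname{supp}\chi$. Since $\xi$ is orthogonal to $\dd\Lambda_0$,
\[
|\nu|\ge\max\{\beta_1(X),\ \chi J|\xi|\}.
\]
By~\eqref{eq:safe}, $(1-\chi)|b|\le\tau|\nu|$. On the compact set $\Theta\cap\operatorname{supp}\chi$, the forms $\dd x_i$ are linearly independent. Hence $|\xi'|\le C_1|\xi|$ there, with $C_1$ independent of $J$ and $\lambda$, which gives $\chi|\xi'|\le C_1|\nu|/J$. On the same set, $\beta_1(X)$ has a positive lower bound. Taking $J$ large and then $\lambda$ small, we obtain
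\[
|\beta_2-\nu|\le2\tau|\nu|,\qquad|m\,\dd\Lambda_2-\nu|\le\tau|\nu|,
\]
and also $\beta_2(X)>0$ for $\rho>0$. It follows that $|\beta_2-m\,\dd\Lambda_2|\le6\tau|\beta_2|$.

Now transport everything by $\Psi$. The form $\alpha_2=(\Psi^{-1})^*\beta_2$ is $\omega$ plus an exact form. Replace $m$ and $\Lambda_2$ by their compositions with $\Psi^{-1}$. The relative error grows by a factor of at most $2$ for $\rho<3\sigma$ and at most $D_*$ elsewhere. Thus
\begin{equation}
|\alpha_2-m\,\dd\Lambda_2|\le C\kappa_0|\alpha_2|\quad\text{on }\Theta.
\label{eq:aligned}
\end{equation}
The form $\alpha_2$ vanishes only at $p^*$, and $\alpha_2(X)$ has a positive lower bound near $\partial\Theta$.

\emph{Step 6: a wall at the boundary.}
Let $l_j$ be the affine functions that give, on $\Theta$, the distances to the hyperplanes of its facets. Take a smooth nonincreasing $\chi_1$ with $\chi_1'(0)=-1$ and $\chi_1=0$ on $[1,\infty)$. For $J',\lambda'>0$, put
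\begin{gather*}
f_3=-J'\lambda'\sum_j\chi_1(l_j/\lambda'),\\
\alpha=\alpha_2+\dd f_3,\qquad\Lambda=\Lambda_2+f_3/m.
\end{gather*}
Where $l_j\le\dist(p^*,\partial\Theta)/4$, both $\dd l_j(X)$ and $\dd l_j(Y)$ are at least $4\gamma$. For small $\lambda'$, the form $\dd f_3$ is a nonnegative combination of such unit forms $\dd l_j$. Both $\dd f_3(X)$ and $\dd f_3(Y)$ are therefore at least $4\gamma|\dd f_3|$, and $|\dd f_3|\ge4\gamma J'$ on $\partial\Theta$.

Choose $J'$ with $8\gamma^2J'\ge\max_\Theta|\alpha_2|$. On $\partial\Theta$ we then have $|\alpha_2|\le2\gamma|\dd f_3|$, so $\alpha(Y)\ge2\gamma|\dd f_3|\ge\gamma|\alpha|$. This is (d). For small $\lambda'$, on the support of $f_3$,
\[
|\alpha|\ge\alpha_2(X)+4\gamma|\dd f_3|.
\]
So $|\alpha|$ is bounded below there, independently of $\lambda'$, and $|\alpha_2|\le(1+1/(4\gamma))|\alpha|$. We also have
\[
\alpha-m\,\dd\Lambda=\alpha_2-m\,\dd\Lambda_2+f_3\,\dd m/m,
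\]
where the last term is $O(\lambda')$. For small $\lambda'$, \eqref{eq:aligned} and the choice of $\kappa_0$ now give (c).

By construction, $\alpha=\omega+\dd F$ with $|F|\le\eta$. Near $p^*$, the function $F$ is a translate of $K\Lambda_0$ plus an affine function, so $\nabla^2F(p^*)=-(K/\sigma)I$. This gives (a). Near $p^*$, the form $\alpha$ is a translate of $K\,\dd\Lambda_0+E$, so (b) holds there by~\eqref{eq:E}. As $\alpha$ has no other zero, (b) holds on $\Theta$ by compactness.
\end{proof}

\begin{proposition}[Global convergence]
Given $\Theta$, $p^*$, and $L$, there is $\kappa_1>0$ with the following property. Assume that a smooth form $\alpha$ satisfies (b), satisfies (c) with $\kappa_1$ in place of $\kappa$, and satisfies (d) with $\gamma/2$ in place of $\gamma$. Then every $L$-trajectory converges to $p^*$. If $\alpha$ is the selection gradient~\eqref{eq:alpha}, there is also a constant $C_2$ such that, for all small $\mu$ and every initial state, the substitution chain $(p^{(i)})$ satisfies
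\begin{equation}
\limsup_{k\to\infty}\frac1k\sum_{i<k}\mathbb E\,|p^{(i)}-p^*|\le C_2\mu.
\label{eq:chain}
\end{equation}
\label{prop:convergence}
\end{proposition}
\begin{proof}
The maximizer in~\eqref{eq:dynamics} is optimal among its nonnegative multiples. Hence $\alpha(\dot p)=\langle\dot p,\Sigma^{-1}\dot p\rangle$, the maximum equals $\alpha(\dot p)/2$, and $|\dot p|\le L|\alpha|$. At every point, the tangent cone contains a unit vector $w$ with $\alpha(w)\ge\gamma|\alpha|/2$. Comparing with multiples of $w$ gives $\alpha(\dot p)\ge\gamma^2|\alpha|^2/(4L)$. Therefore
\[
m\,\frac{\dd}{\dd t}\Lambda(p)\ge\Big(\frac{\gamma^2}{4L}-\kappa_1L\Big)|\alpha|^2.
\]
Take $\kappa_1<\gamma^2/(4L^2)$. Since $\Lambda$ and $m$ are bounded, (b) gives $\int_0^\infty|p(t)-p^*|^2\,\dd t<\infty$. The trajectory is Lipschitz, so it converges to $p^*$.

For the chain, write the mutant as $p+\mu w$ with $w$ uniform in the unit ball. We claim that, for small $\mu$,
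\begin{equation}
\mathbb E\big[\max\{\alpha(w),0\}\,\mathbf 1_{\{p+\mu w\in\Theta\}}\big]\ge\gamma_1|\alpha|,
\label{eq:drift}
\end{equation}
where $\gamma_1>0$ depends only on $\gamma$ and $d$. This is clear if $\dist(p,\partial\Theta)\ge\mu$. Otherwise, continuity gives $\alpha(Y)\ge\gamma|\alpha|/4$. Every $w$ with $|w-Y/2|\le\gamma/16$ then has $\alpha(w)\ge\gamma|\alpha|/16$. Such a mutant lies in $\Theta$, because by convexity $\Theta$ contains the ball of radius $8\gamma\mu$ around $p+\mu Y/2$. This proves~\eqref{eq:drift}.

The mutant's advantage is $\mu\alpha(w)+O(\mu^2)$. The actual displacement $w'$ of the resident thus satisfies
\[
\alpha(w')=\mu\max\{\alpha(w),0\}\,\mathbf 1_{\{p+\mu w\in\Theta\}}+O(\mu^2).
\]
By (c) and~\eqref{eq:drift}, the expected increase of $\Lambda$ in one step is at least $\mu(\gamma_1-\kappa_1)|\alpha|/m-O(\mu^2)$. Require also that $\kappa_1<\gamma_1$. Summing over the steps and using (b) and the boundedness of $\Lambda$ gives~\eqref{eq:chain}.
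\end{proof}

\begin{remark}
The curl is necessary. If $\omega=\dd V$, a maximizer of $V+F$ is a rest point, so global convergence to $p^*$ requires $2\sup|F|\ge\max V-V(p^*)$. For $d\ge3$, a nonzero analytic field can therefore be steered to every interior target by arbitrarily small potentials if and only if it is not a gradient.
\end{remark}

\subsection{Critical Mass}

\begin{theorem}[Zero critical mass]
Assume that $T>R>P>S$, that $0<\varepsilon<1/2$, and that $\Theta$ is a strategy space other than $\mathcal R$. Let $p^*$ be an interior point of $\Theta$, and let $\delta\in(0,1)$, $\zeta>0$, and $L\ge1$. There is a finite-state strategy $q$ such that, when a share $\delta$ of the population is committed to $q$,
\begin{enumerate}[(i)]
\item every $L$-trajectory converges to $p^*$, from every initial state in $\Theta$,
\item the substitution chain satisfies~\eqref{eq:chain} for all sufficiently small $\mu$,
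\item $W(p',p^*)<W(p^*,p^*)$ for all $p'\ne p^*$ near $p^*$,
\item $s(q,p)\ge s(q',p)-\zeta$ for every $p\in\Theta$ and every finite-state strategy $q'$.
\end{enumerate}
\label{thm:main}
\end{theorem}
\begin{proof}
Let $q^1,\dots,q^k$ be the vertices of $\mathcal M_n$. Playing against $p$ is a Markov decision problem with state space $H$ and two intended actions. In a finite decision problem with average rewards, some deterministic stationary policy is optimal among all policies~\cite{puterman}. Hence $s(q',p)\le\max_js(q^j,p)$ for all $q'$. Define positive analytic weights with sum one by
\[
w^0_j(p)\propto\exp\big(3\zeta^{-1}s(q^j,p)\log k\big).
\]
Their entropy is at most $\log k$, and so
\begin{equation}
\sum_jw_j^0(p)\,s(q^j,p)\ge\max_js(q^j,p)-\zeta/3.
\label{eq:softmax}
\end{equation}
Put $G_0=\sum_jw_j^0\,s(\cdot,q^j)$ and $\omega=(1-\delta)v+\delta\,\dd G_0$. This form is analytic, and $\dd\omega=(1-\delta)\,\dd v\not\equiv0$ by Proposition~\ref{prop:curl}.

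Since $u$ decreases in its first argument,
\begin{align*}
G_1(p)&:=s(p,\ALLC)-s(p,\ALLD)\\
&\ge u(1-\varepsilon,1-\varepsilon)-u(\varepsilon,\varepsilon)\\
&=(1-2\varepsilon)(R-P)>0.
\end{align*}
Given a smooth $f$, move the weight $f/(\delta G_1)$ from $\ALLD$ to $\ALLC$. This changes $G_0$ into $G_0+f/\delta$. Fix $\eta$ so small that, whenever $|f|\le2\eta$, all weights remain positive and the left side of~\eqref{eq:softmax} changes by at most $\zeta/3$. Require also that $\eta^{-1}-1$ exceed the norm of the Hessian of $(1-\delta)s(\cdot,p^*)+\delta G_0$ at $p^*$.

Let $F$ be given by Theorem~\ref{thm:geometry} for $\omega$, $\eta$, and $\kappa=\kappa_1/2$. Proposition~\ref{prop:review} realizes $F$ only approximately, so we must keep the rest point from moving. For small $\vartheta\in(0,1)$, apply the proposition to the weights obtained from each of the $2d$ functions
\[
f^{\pm i}=F\pm\vartheta\,(p-p^*)_i.
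\]
This gives strategies $q^{\pm i}$ for which $\delta\,(s(\cdot,q^{\pm i})-G_0)$ is within $\vartheta/(2d)$ of $f^{\pm i}$ in $C^2$. We also take the error in their own payoffs to be at most $\zeta/3$, so each of them satisfies (iv).

At $p^*$, the gradients of these $2d$ functions lie within $\vartheta/(2d)$ of the vertices of a cross-polytope with center $\dd F_{p^*}$ and radius $\vartheta$. No hyperplane separates them from the center, so $\dd F_{p^*}$ is a convex combination of them. Let $q$ select one of the $q^{\pm i}$ at the start of each match, with these coefficients as probabilities. Then $q$ is finite-state and satisfies (iv).

The function $\tilde F=\delta\,(s(\cdot,q)-G_0)$ has $\dd\tilde F_{p^*}=\dd F_{p^*}$ and $\|\nabla^2\tilde F-\nabla^2F\|\le\vartheta$. By (b),
\[
|\dd\tilde F-\dd F|\le\vartheta|p-p^*|\le(\vartheta/c)\,|\omega+\dd F|.
\]
The selection gradient~\eqref{eq:alpha} equals $\omega+\dd\tilde F$. For small $\vartheta$, it thus meets the assumptions of Proposition~\ref{prop:convergence}, with the same $m$ and $\Lambda$. This proves (i) and (ii). Finally,
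\[
W(\cdot,p^*)=(1-\delta)s(\cdot,p^*)+\delta G_0+\tilde F
\]
has zero gradient at $p^*$. Its Hessian there is negative definite by (a) and the choice of $\eta$, which proves (iii).
\end{proof}

\begin{example}[Memory-one populations]
Theorem~\ref{thm:main} applies to $\Theta=\mathcal M_1$ in every donation game, however close the cost is to the benefit. Starting from $\ALLD$, the population can be led arbitrarily close to generous Tit-for-Tat or to Win-Stay Lose-Shift, both played with errors. It can equally be led arbitrarily close to $\ALLC$, which the minority then exploits. The theorem already applies to the three-dimensional space obtained from $\mathcal R$ by letting the response to a cooperation depend on the player's own last move.
\end{example}

\section*{the impact of planarity on steered adaptive dynamics}

The selection gradient has nonzero curl on $\mathcal R$ as well. But a planar trajectory cannot cross itself, so it cannot collect the same curl over and over while crossing a strip.

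\begin{theorem}[Positive critical mass for reactive strategies]
Assume that $\Theta=\mathcal R$. Put $a_0=\min\{T-R,P-S\}$ and
\[
\Delta=\frac{a_0\,\varepsilon(1-2\varepsilon)}{60(T-S)},\qquad
\delta_0=\frac{a_0\Delta}{3(T-S)}.
\]
Let $\delta<\delta_0$, and let $q$ be any finite-state strategy. Along every trajectory with constant $\Sigma$ that starts at $\ALLD$, the cooperation rate satisfies $x<\varepsilon+2\Delta<1/2$ at all times.
\label{thm:plane}
\end{theorem}
\begin{proof}
By~\eqref{eq:dynamics}, $\alpha-\Sigma^{-1}\dot p$ lies in the outward normal cone of $\Theta$. Two trajectories $p$ and $\tilde p$ therefore satisfy
\[
\frac12\frac{\dd}{\dd t}\langle p-\tilde p,\Sigma^{-1}(p-\tilde p)\rangle\le\langle\alpha_p-\alpha_{\tilde p},\,p-\tilde p\rangle.
\]
By Gr\"onwall's inequality, solutions are unique forward in time. In particular, a trajectory that revisits a point is periodic from its first visit on.

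At $\ALLD$ we have $x=\varepsilon$. Suppose that the trajectory reaches $x=\varepsilon+2\Delta$. It is injective up to the first such time. Let $\Gamma$ be its part from the last preceding visit to $x=\varepsilon+\Delta$ until that time. In the $(x,r)$ plane, $\Gamma$ is a rectifiable simple arc that crosses a strip of width $\Delta$. The constraints $p_2=x(1-r)\ge\varepsilon$ and $p_1=x+r(1-x)\ge\varepsilon$, together with $\varepsilon\le x\le1-\varepsilon$, give $|r|\le2\Delta/\varepsilon$ on $\Gamma$.

Close $\Gamma$ to a Jordan curve with two vertical segments and a horizontal segment at $r=-3\Delta/\varepsilon>-1/2$. The enclosed region has area at most $5\Delta^2/\varepsilon$, and $(1+r)^{-2}\le4$ there. On the horizontal segment, $|r/(1+r)|\le6\Delta/\varepsilon$. Green's theorem gives
\[
\Big|\int_\Gamma\frac{r}{1+r}\,\dd x\Big|\le\frac{30\Delta^2}{\varepsilon}.
\]
The form $u_1(x,x)\,\dd x$ is exact and $u_1\le-a_0$. By~\eqref{eq:reactive},
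\[
\int_\Gamma v\le-a_0\Delta+30(T-S)\Delta^2/\varepsilon\le-a_0\Delta/2.
\]
On the other hand, $\alpha(\dot p)\ge0$ and $S\le s(\cdot,q)\le T$. Hence
\[
0\le\int_\Gamma\alpha\le-(1-\delta)a_0\Delta/2+\delta(T-S).
\]
Since $a_0\Delta\le T-S$, this forces $\delta\ge\delta_0$, a contradiction.
\end{proof}

To summarize, among the strategy spaces $\mathcal R\subseteq\Theta\subseteq\mathcal M_n$, an arbitrarily small minority can make every interior target a global attractor if and only if $\Theta\ne\mathcal R$.

\section{Discussion \& Conclusion}

Unbending strategies show that a fixed player can direct what a selfish opponent learns~\cite{outlearning,steering}. We have shown that such control can survive any dilution in a population. The reason differs from that in the pairwise case. A single learner facing fixed opponents climbs one payoff function, and a small bonus cannot lead it far downhill. A population changes its own landscape as it moves. Because $T\ne S$, the resulting field has a curl, and the minority only has to give this circulation a direction. The reactive square, although convenient for analysis, is thus a misleading guide at the population level. One more dimension removes the barrier at every error rate.

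The result also bears on evolutionary stability. Even a strict equilibrium such as $\ALLD$ does not hold a locally adapting population against a perturbation that is uniformly small in payoff. Nor need the perturbation come from players who sacrifice much, since our minority nearly best responds throughout. The same mechanism can promote cooperation or prepare a population for exploitation, which is relevant wherever a few designed agents mix with many adaptive ones.

Our theorem concerns what is possible, and its assumptions matter. The committed strategies have many states and rely on infinitely long matches. The grooves become finer as $\delta$ decreases, so the mutation radius must be small compared with a scale that depends on $q$. We give no bound on the time to convergence, and distant mutants may be able to invade the target. It remains open how the critical mass depends on the number of states and on the mutation radius. It is also open whether a comparable result holds for heterogeneous populations of independent learners, such as those studied in~\cite{wolfe}.

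\end{document}
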